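\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Activity Maximization by Racing:\\
A Short Proof of the Data Dependent Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If you keep sampling a social network until some seed set looks good, why
should that set really be good? Wang, Yang, Pei and Chen obtain a data dependent
approximation factor for activity maximization by estimating several objectives
accurately, and they import two results on sequential sampling to do so. We give
a short, self-contained proof of the same factor in which nothing is estimated.
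One elementary inequality says that a worse seed set is unlikely ever to lead a
better one once it has covered $r$ samples. It justifies the maximization of the
lower bound, the maximization of the upper bound, and the final choice among the
candidates.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose you may tell $k$ members of a social network about an issue, and you hope
for as much conversation as possible among those who eventually hear of it. Whom
do you tell? Wang, Yang, Pei and Chen~\cite{wang} call this \emph{activity
maximization}. They place the objective $\delta_A$ between a lower bound
$\delta_L$ and an upper bound $\delta_U$, maximize the bounds by random polling,
and keep the best candidate. Their main result (Theorem~15 of~\cite{wang} and the
guarantee drawn from it at the end of their Section~5) is that, with high
probability, the output $S$ satisfies
\begin{equation}\label{eq:main}
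\delta_A(S)\ \ge\
\max\Big\{\frac{\delta_A(S_U)}{\delta_U(S_U)}\,\alpha,\
\frac{\delta_L(S_L^*)}{\delta_A(S_A^*)}\,\beta\Big\}\,
\frac{1-\gamma}{1+\gamma}\,\delta_A(S_A^*)
\end{equation}
with $\alpha=\beta=1-1/e-\epsilon$. Here $S_U$ is the candidate found for the upper
bound, stars denote optimal sets, and $\epsilon,\gamma$ are accuracy parameters.

Where is the difficulty? The last step, the sandwich argument of
Lu~\textit{et al.}~\cite{lu}, takes two lines, and we keep it. The work lies in
showing that polling delivers what that step needs. For this, \cite{wang} proves
two submodularity theorems and three polling identities, and then invokes the
greedy theorem~\cite{nwf}, the stopping rule theorem of
Dagum~\textit{et al.}~\cite{dklr}, and the Stop-and-Stare analysis~\cite{ssa}.

Can a Chernoff bound do the job instead? Not directly. The number of polls needed
depends on the unknown optimum, which for $\delta_L$ can be an arbitrarily small
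fraction of the total activity. The algorithm therefore decides from the polls
when to stop, and a bound for a fixed sample size no longer applies. Published
analyses of such algorithms have needed repair~\cite{chen,huang}. The known
proofs add an argument that the sample is large enough, a second independent
sample, or a union bound over the possible stopping times.

Our proof uses none of these. It makes three simplifications.

First, we compare seed sets without estimating them. We prove a race inequality
that holds at all times simultaneously and never mentions the number of polls
(Lemma~\ref{le:race}). The greedy strategy guarantees a comparison with the
optimal set on every sample, so the inequality applies to it directly.

Second, we observe that choosing the candidate with the largest estimated activity
is also a race. The same inequality gives exactly the factor
$\frac{1-\gamma}{1+\gamma}$ in~\eqref{eq:main}, and the stopping rule theorem drops
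out.

Last, we read all three objectives off a single poll. One identity then replaces
three, and the submodularity of $\delta_L$ and $\delta_U$ is not needed.

The algorithm we analyze is that of~\cite{wang}, with its thresholds made
explicit. The only outside fact used is the live-edge description of the diffusion
models. Section~\ref{sec:form} states the problem and Section~\ref{sec:bound}
defines the bounds. Section~\ref{sec:poll} contains the whole proof.
Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:con} concludes.
Table~\ref{tab:notation} lists the notation.

\begin{table}[t]
\centering\small
\begin{tabular}{|c|l|}
\hline
Notation & Description\\ \hline
$n$, $k$ & The number of nodes and the budget\\ \hline
$A_{u,v}$, $T$ & The activity of edge $(u,v)$ and the total over all edges\\ \hline
$R_g(S)$ & The nodes that $S$ reaches in the live-edge graph $g$\\ \hline
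$\delta_j$, $S_j^*$ & Objective $j\in\{L,A,U\}$ and a $k$-set maximizing it\\ \hline
$X_j(S)$ & The score, $0$ or $1$, of $S$ on one poll\\ \hline
$\D_j(S)$ & The degree of $S$: its total score on the polls drawn so far\\ \hline
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\section{Problem Formulation}\label{sec:form}

We recall the two diffusion models and then the objective.

\subsection{Diffusion Models}

A network $G=(V,E,B)$ is a directed graph on $n$ nodes with a parameter
$B_{u,v}\in[0,1]$ on each edge. It defines a random \emph{live-edge graph} $g$.
In the independent cascade (IC) model, each edge $(u,v)$ is kept independently
with probability $B_{u,v}$. In the linear threshold (LT) model,
$\sum_u B_{u,v}\le1$, and each node $v$ independently keeps at most one incoming
edge, choosing $(u,v)$ with probability $B_{u,v}$. Let $R_g(S)\supseteq S$ be the
set of nodes reachable from $S$ in $g$. Kempe~\textit{et al.}~\cite{kkt} proved
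that, in both models, the set of nodes eventually activated by a seed set $S$ has
the same distribution as $R_g(S)$.

\subsection{Activity Maximization}

Each edge also carries an activity $A_{u,v}\ge0$. The \emph{activity} of a seed
set is
\[
\delta_A(S)=\E\sum_{(u,v)\in E}A_{u,v}\,\one\big[u,v\in R_g(S)\big].
\]
Given $1\le k\le n$, the task is to maximize $\delta_A$ over the sets of $k$ nodes,
which we call $k$-sets. Let $S_A^*$ be a maximizer. We assume
$\delta_A(S_A^*)>0$, as otherwise every $k$-set is optimal. In particular,
$T=\sum_{(u,v)\in E}A_{u,v}$ is positive.

\section{Lower Bound and Upper Bound}\label{sec:bound}

The lower bound of~\cite{wang} counts an edge when a single seed reaches both of
its endpoints. The upper bound counts half of an edge for each endpoint reached:
\begin{align*}
\delta_L(S)&=\E\sum_{(u,v)\in E}A_{u,v}\,
  \one\big[u,v\in R_g(\{x\})\text{ for some }x\in S\big],\\
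\delta_U(S)&=\E\sum_{(u,v)\in E}A_{u,v}\,
  \frac{\one[u\in R_g(S)]+\one[v\in R_g(S)]}{2}.
\end{align*}
Collecting the terms of $\delta_U$ by node gives the form used in~\cite{wang}, in
which each active node contributes half the activity of its incident edges. Let
$S_L^*$ and $S_U^*$ be $k$-sets maximizing $\delta_L$ and $\delta_U$.

\section{A Polling Based Method}\label{sec:poll}

In this section, we describe a poll and the greedy strategy, prove the race
inequality, and derive~\eqref{eq:main}.

\subsection{Polling}

A \emph{poll} picks an edge with probability proportional to its activity, names
its endpoints $u_1,u_2$ in uniformly random order, and independently draws $g$. It
records the sets $N_1$ and $N_2$ of nodes that reach $u_1$ and $u_2$ in $g$. A seed
set receives three scores:
\begin{align*}
X_L(S)&=\one[S\text{ meets }N_1\cap N_2],\\
X_A(S)&=\one[S\text{ meets }N_1\text{ and }S\text{ meets }N_2],\\
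X_U(S)&=\one[S\text{ meets }N_1].
\end{align*}

\begin{lemma}\label{le:poll}
For every $S\subseteq V$ and $j\in\{L,A,U\}$, we have $\delta_j(S)=T\cdot\E X_j(S)$.
Consequently, $\delta_L\le\delta_A\le\delta_U$.
\end{lemma}
\begin{proof}
A node $x$ lies in $N_i$ exactly when $u_i\in R_g(\{x\})$. So, for a fixed edge and
a fixed $g$, the average of $X_j(S)$ over the two orders is the coefficient of that
edge's activity in the definition of $\delta_j(S)$. Averaging over the edge and $g$
gives the identity. The inequalities follow from $X_L\le X_A\le X_U$.
\end{proof}

\subsection{The Greedy Strategy}

The \emph{degree} $\D_j(S)$ is the sum of the scores $X_j(S)$ over the polls drawn
so far. The greedy strategy starts from the empty set and, $k$ times, adds a new
node that increases the degree most. Its guarantee is classical~\cite{nwf}, and we
include the usual counting argument.

\begin{lemma}\label{le:greedy}
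Let $j\in\{L,U\}$. On any collection of polls, the greedy set $S$ satisfies
$\D_j(S)\ge(1-1/e)\,\D_j(S_j^*)$.
\end{lemma}
\begin{proof}
Each poll supplies one set, $N_1\cap N_2$ or $N_1$, and the degree counts the sets
that are met. Suppose the current degree is $\D_j(S_j^*)-d$ with $d>0$. Then
$S_j^*$ meets at least $d$ sets not yet met, and one of its $k$ nodes lies in at
least $d/k$ of them. The next step thus leaves a deficit of at most $(1-1/k)d$.
After $k$ steps the deficit is at most $(1-1/k)^k\D_j(S_j^*)\le\D_j(S_j^*)/e$.
\end{proof}

\subsection{Racing}

The next lemma says that the slower of two runners is unlikely ever to be in front
after covering a distance $r$. The runners may be correlated in any way.

\begin{lemma}\label{le:race}
Let $0<\eta<1$ and $r>0$. Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of
a pair $(X,Y)\in[0,1]^2$ with $(1+\eta)\,\E X\le(1-\eta)\,\E Y$. Then
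\[
\Pr\Big[\ \sum_{i\le m}X_i\ge\max\Big\{r,\sum_{i\le m}Y_i\Big\}
\text{ for some }m\Big]\ \le\ (1-\eta^2)^r\ \le\ e^{-\eta^2r}.
\]
\end{lemma}
\begin{proof}
Put $Z_i=(1-\eta)^{-X_i}(1+\eta)^{-Y_i}$. By convexity, $a^x\le1+(a-1)x$ for $a>0$
and $x\in[0,1]$. Hence
\[
Z_i\le\Big(1+\frac{\eta X_i}{1-\eta}\Big)\Big(1-\frac{\eta Y_i}{1+\eta}\Big)
\le1+\frac{\eta X_i}{1-\eta}-\frac{\eta Y_i}{1+\eta},
\]
and so $\E Z_i\le1$. At a time $m$ as in the statement,
\[
Z_1\cdots Z_m\ \ge\ \big((1-\eta)(1+\eta)\big)^{-\sum_{i\le m}X_i}
\ \ge\ (1-\eta^2)^{-r}.
\]
It remains to see that the product ever reaches a level $c>0$ with probability at
most $1/c$. This is Ville's inequality~\cite{ville}, and here it is a one-line
induction. Let $p_t(c)$ be the probability of reaching $c$ within $t$ steps. The
bound $p_t(c)\le1/c$ is trivial for $c\le1$. For $c>1$ we have $p_0(c)=0$ and
$p_t(c)=\E\,p_{t-1}(c/Z_1)\le\E Z_1/c\le1/c$. Now let $t\to\infty$.
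\end{proof}

\begin{corollary}\label{co:lead}
Fix $j\in\{L,A,U\}$, a family $\F$ of seed sets, a member $S^*\in\F$, and numbers
$0<\rho\le1$, $0<\eta<1$, $r>0$. Along an infinite sequence of independent polls,
except with probability at most $(|\F|-1)e^{-\eta^2r}$, the implication
\[
\D_j(S)\ge\max\{r,\ \rho\,\D_j(S^*)\}
\quad\Longrightarrow\quad
\delta_j(S)\ge\rho\,\frac{1-\eta}{1+\eta}\,\delta_j(S^*)
\]
holds at all times and for all $S\in\F$.
\end{corollary}
\begin{proof}
The sets $S$ that violate the right-hand inequality do not depend on the polls, and
$S^*$ is not among them. For each of them, Lemma~\ref{le:poll} lets us apply
Lemma~\ref{le:race} with $X=X_j(S)$ and $Y=\rho X_j(S^*)$. Add the probabilities.
\end{proof}

\subsection{Sample Complexity}\label{sec:sample}

Algorithm~\ref{alg} gives the whole procedure. We check here that it stops, and how
soon.

\begin{algorithm}[t]
\caption{Polling with a sandwich}\label{alg}
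\begin{algorithmic}[1]
\REQUIRE $G$, $A$, $k$, and positive integer thresholds $r_1,r_2$
\FOR{$j\in\{L,U\}$}
\STATE Draw $r_1$ fresh polls and let $S_j$ be the greedy set for $\D_j$
\WHILE{$\D_j(S_j)<r_1$}
\STATE Double the number of polls and recompute the greedy set $S_j$
\ENDWHILE
\ENDFOR
\STATE Let $S_A$ be a $k$-set chosen by any heuristic
\STATE \emph{Final race:} draw fresh polls until some $S\in\{S_L,S_U,S_A\}$ has
$\D_A(S)=r_2$ on them
\RETURN $S$
\end{algorithmic}
\end{algorithm}

Let $\tau$ be the number of polls until $\D_j(S_j^*)=2r_1$. It is a sum of $2r_1$
geometric waiting times, each of mean $T/\delta_j(S_j^*)$. Since $1-1/e>1/2$,
Lemma~\ref{le:greedy} shows that the loop for $j$ exits as soon as it holds at least
$\tau$ polls. It therefore draws at most $2\tau$ polls, and
$\E[2\tau]=4r_1T/\delta_j(S_j^*)$. Likewise, given the candidates, the final race
draws at most $r_2T/\max_j\delta_A(S_j)$ polls in expectation.

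A denominator vanishes only if $\delta_L$ is identically zero or all three
candidates have activity zero. Every choice in the corresponding step is then
optimal, so the algorithm skips that step's polling and chooses arbitrarily. Both
cases are recognized by graph search. Indeed, $\delta_A(S)>0$ exactly when $S$
reaches both endpoints of an edge of positive activity along edges with
$B_{u,v}>0$, because a search forest is live with positive probability in either
model. Also, $\delta_L$ vanishes exactly when $\delta_A$ vanishes on all singletons,
because $X_L(S)=\max_{x\in S}X_A(\{x\})$.

\subsection{Data Dependent Approximation}

Part~(a) below is Theorem~15 of~\cite{wang}. Part~(b) is the guarantee for the
polling algorithm.

\begin{theorem}\label{th:main}
Let $0<\gamma<1$. Under the IC model and the LT model, the following hold.
\begin{enumerate}
\item[(a)] Let $S_U,S_L,S_A$ be $k$-sets with
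$\delta_U(S_U)\ge\alpha\,\delta_U(S_U^*)$ and
$\delta_L(S_L)\ge\beta\,\delta_L(S_L^*)$, where $\alpha,\beta>0$. Suppose that
$|\hat\delta_A-\delta_A|\le\gamma\,\delta_A$ on these three sets and that $S$
maximizes $\hat\delta_A$ among them. Then~\eqref{eq:main} holds.
\item[(b)] Let $0<\epsilon<1-1/e$ and $0<\delta<1$, and let
\[
r_1\ge\frac{4}{\epsilon^2}\ln\frac{3\binom nk}{\delta},
\qquad
r_2\ge\frac1{\gamma^2}\ln\frac6\delta .
\]
With probability at least $1-\delta$, the output $S$ of Algorithm~\ref{alg}
satisfies~\eqref{eq:main} with $\alpha=\beta=1-1/e-\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $q=\frac{1-\gamma}{1+\gamma}$. In both parts it suffices to show
\begin{gather}
\delta_U(S_U)\ge\alpha\,\delta_U(S_U^*),\qquad
\delta_L(S_L)\ge\beta\,\delta_L(S_L^*),\label{eq:bounds}\\
\delta_A(S)\ge q\,\max\{\delta_A(S_U),\delta_A(S_L)\}.\label{eq:select}
\end{gather}
Indeed, \eqref{eq:bounds} and $\delta_L\le\delta_A\le\delta_U$ give
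$\delta_U(S_U)\ge\alpha\,\delta_U(S_A^*)\ge\alpha\,\delta_A(S_A^*)>0$, and hence
\[
\delta_A(S_U)\ge\frac{\delta_A(S_U)}{\delta_U(S_U)}\,\alpha\,\delta_A(S_A^*),
\qquad
\delta_A(S_L)\ge\beta\,\delta_L(S_L^*).
\]
Substituting these into~\eqref{eq:select} yields~\eqref{eq:main}.

(a) Here~\eqref{eq:bounds} is assumed. For each candidate $S'$ we have
$(1+\gamma)\delta_A(S)\ge\hat\delta_A(S)\ge\hat\delta_A(S')\ge(1-\gamma)\delta_A(S')$,
which gives~\eqref{eq:select}.

(b) A skipped step satisfies its inequality trivially. When the loop for
$j\in\{L,U\}$ exits, Lemma~\ref{le:greedy} gives
$\D_j(S_j)\ge\max\{r_1,(1-1/e)\D_j(S_j^*)\}$. Apply Corollary~\ref{co:lead} to the
family of all $k$-sets, with $S^*=S_j^*$, $\rho=1-1/e$ and $\eta=\epsilon/2$. Since
$\rho\frac{1-\eta}{1+\eta}\ge\rho(1-\epsilon)\ge1-1/e-\epsilon$, each inequality
in~\eqref{eq:bounds} fails with probability at most
$\binom nk e^{-\epsilon^2r_1/4}\le\delta/3$.

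Now condition on the three candidates, and let $S^*$ be one of largest activity.
When the final race ends, $\D_A(S)=r_2\ge\D_A(S^*)$. Apply Corollary~\ref{co:lead}
to the candidates, with $\rho=1$ and $\eta=\gamma$. It shows
that~\eqref{eq:select} fails with probability at most
$2e^{-\gamma^2r_2}\le\delta/3$. The three failure probabilities sum to at most
$\delta$.
\end{proof}

The proof is complete. Three remarks relate it to the details of~\cite{wang}.

\paragraph{The final race is the original selection rule.}
In~\cite{wang}, each candidate is polled until its degree reaches
$\Upsilon_1=1+4(e-2)(1+\gamma)\gamma^{-2}\ln(2/\delta)$. If this takes $m$ polls,
its estimate is $T\lceil\Upsilon_1\rceil/m$. The largest estimate thus belongs to
the first candidate to finish. Separate polls for the candidates change nothing,
since Lemma~\ref{le:race} allows any joint law for $(X,Y)$. As $4(e-2)>\log_26$,
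the original threshold $r_2=\lceil\Upsilon_1\rceil$ meets our condition.

\paragraph{The threshold $r_1$ must depend on the instance size.}
Algorithm~3 of~\cite{wang} says only that its threshold is computed from the
accuracy and confidence parameters. No value $r_1$ independent of $n$ and $k$ can
work. Take $k=r_1$ and $k+M$ disjoint edges with $B_{u,v}=1$, of which $k$ have
activity $1$ and $M$ have activity $M^{-1/2}$. As $M\to\infty$, with probability
tending to $1$ the first $r_1$ polls pick distinct light edges. The greedy set takes
a node from each, and the loop exits with value at most $kM^{-1/2}$, while the
optimum is $k$. Our threshold has the customary term $\ln\binom nk$. With the least
admissible $r_1$, the loop for $j$ draws
$O\big(\epsilon^{-2}\ln(3\binom nk/\delta)\cdot T/\delta_j(S_j^*)\big)$ polls in
expectation, the usual order for polling methods~\cite{tim,imm}.

\paragraph{The factor can still be certified.}
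Wang~\textit{et al.} also give a computable lower bound on the factor
in~\eqref{eq:main}. This is one more race. Given $S_U$ with $\delta_A(S_U)>0$, draw
fresh polls until $\D_A(S_U)=r_2$, and put $\hat c=\D_A(S_U)/\D_U(S_U)\le1$. Let
$c=\delta_A(S_U)/(q\,\delta_U(S_U))$. If $c\ge1$, then $\hat c\le c$. If $c<1$,
Lemma~\ref{le:race} with $X=X_A(S_U)$, $Y=cX_U(S_U)$ and $\eta=\gamma$ gives
$\Pr[\hat c\ge c]\le\delta/6$. So, except with probability at most $\delta/6$, the
factor is at least $q^2\alpha\hat c$, which is the bound of~\cite{wang}.

\section{Related Work}\label{sec:rel}

Kempe~\textit{et al.}~\cite{kkt} introduced influence maximization as a discrete
problem, together with the live-edge method. Polling is due to
Borgs~\textit{et al.}~\cite{borgs} and the sandwich argument to
Lu~\textit{et al.}~\cite{lu}. Activity maximization, the two bounds, the polling of
edges and the guarantee~\eqref{eq:main} are due to Wang~\textit{et al.}~\cite{wang}.
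Our Lemma~\ref{le:poll} merges their Theorems~12--14, and the deterministic
argument for Theorem~\ref{th:main}(a) is theirs.

The closest precursor of the polling loop is the BCT algorithm of
Nguyen~\textit{et al.}~\cite{bct}, which also stops when the greedy degree passes a
threshold. Its analysis, like those of TIM~\cite{tim} and IMM~\cite{imm}, shows that
enough samples are drawn and then bounds the estimation errors. Chen~\cite{chen}
found that these two steps do not combine directly in IMM, and repaired the proof
by resampling or by a union bound over sample sizes.
Huang~\textit{et al.}~\cite{huang} corrected the Stop-and-Stare
analysis~\cite{ssa}. OPIM-C~\cite{opim} validates the greedy set on a second sample
and divides the failure probability among the doubling rounds. Later sandwich
algorithms call these methods as subroutines: IMM for continuous activity
maximization~\cite{guo}, and OPIM-C for influence minimization~\cite{xchen}. The
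recent treatments by Seddighin~\cite{seddighin} and Zhang~\cite{zhang}, which aim
at running time, also pair a concentration bound with a separate argument about
the number of samples. Corollary~\ref{co:lead} replaces both of those steps.

Selecting the first population to reach $r$ successes is a classical procedure in
sequential analysis; see Sobel and Weiss~\cite{sobel}, and Levin and
Robbins~\cite{levin} for related rules. The proof of Lemma~\ref{le:race} is the
standard product supermartingale argument going back to Ville~\cite{ville}, which
has also been used for time-uniform inference on a ratio of two
probabilities~\cite{turner}. We claim no novelty for that technique. Our
contribution is to race the greedy set against the optimal one, which removes
estimation from the analysis. We are not aware of an earlier analysis of polling
along these lines.

\section{Conclusions}\label{sec:con}

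We proved the data dependent guarantee for activity maximization from a polling
identity, the greedy counting argument, and one race inequality. Since
Corollary~\ref{co:lead} holds at all times, doubling can be replaced by any other
schedule without affecting the approximation factor. The same argument gives the
$1-1/e-\epsilon$ guarantee for ordinary influence maximization, by using the score
$X_U$ with $u_1$ a uniformly random node.

\end{document}
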